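# The Communication Cost of Tolerating Outliers and Node Failures Together

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed robust learning aims to resist both outlying samples and failed machines while sending about one parameter vector per machine. We show that each kind of robustness is available at this price, but their combination is not. Suppose each of $k$ machines holds $m$ samples from $N(\theta^\star,I_p)$ and sends $B$ bits. A fraction $\lambda$ of the samples are outliers, and an adaptively chosen constant fraction of the machines fail. For $k,B\ge p\,\mathrm{polylog}(pm)$, we prove that the minimax error is
$$\widetilde\Theta\Big(\lambda+\frac1{\sqrt m}+\sqrt{\frac{\lambda p}{m+B}}\Big).$$
The last term arises only when both faults are present. No number of machines or rounds reduces it, and one round attains it. A second lower bound treats constant $\lambda$ and fewer than $p$ machines, against omniscient failures. It gives a regime in which $\widetilde O(p)$ bits per machine yield constant error under either fault alone, but error $p^{\Omega(1)}$ under both.

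## 1 Introduction

Learning from large distributed data sets involves two kinds of faults: individual samples may be outliers, and whole machines may return wrong results. This raises two questions. (1) Can a protocol resist both for the communication needed to resist one? (2) If not, how much more must it send?

The Distributed Robust Learning (DRL) framework of Feng, Xu and Mannor [1] addresses both faults. Every machine runs a robust estimator, and a server takes the geometric median of the results. DRL sends one vector per machine and keeps at least half of the breakdown point of its base estimator. Its accuracy guarantee, however, is that of a single machine.

Interaction looks like the natural way to improve this guarantee. If no machine fails, the machines can jointly run a spectral filter and reach nearly centralized accuracy with $\widetilde O(p)$ bits each. Such a filter is built from averages, and averages can be protected against failed machines. One might therefore expect to combine the two defenses.

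We prove that no protocol does so, even for a Gaussian mean. Our results are as follows.

1. *Any number of machines.* With a fraction $\gamma$ of failed machines, every interactive protocol has error $\Omega(\gamma\sqrt{\lambda p/(m+B)})$. At the budget of DRL and with $m\le p$, outliers thus cost about $\sqrt\lambda$ rather than $\lambda$.
2. *A matching protocol.* For constant $\gamma$, one round achieves this bound up to logarithmic factors. Node failures therefore remove the benefit of interaction.
3. *Constant contamination.* With fewer than $p$ machines, the error can grow polynomially in $p$, even if each machine sends $p^{1+c}$ bits and the pooled data determine $\theta^\star$ to constant accuracy.

### 1.1 Related Works

Work on communication limits for estimation can be grouped by the faults it allows. Without faults, Gaussian mean estimation is well understood [2, 3]. With outliers only, Feng [4] gives lower bounds for PAC learning that are linear in the dimension per machine and depend on $\lambda$ through a factor $1/(1-\lambda)$. Abdalla and Chen [5] study robust estimation from quantized samples. With failures only, statistical rates were developed in [6, 7, 8]. Untrusted batches [9], including batches that themselves contain outliers [10], have been studied without a communication limit.

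The closest lower bounds are the manipulation attacks of Cheu, Smith and Ullman [11] and of Acharya, Sun and Zhang [12]. They show that a few corrupted users can erase the signal carried by weak messages, and we borrow this principle. Their users hold one sample each, so only one kind of fault is present. In such a model a budget of $\widetilde O(p)$ bits is no constraint at all. To our knowledge, no earlier bound shows that the two faults together cost more than either alone.

Our hard instance hides a direction by matching moments, as in [13]. We also use stochastic localization [14], multilevel Monte Carlo [15] and tournaments [16].

## 2 Preliminaries

### 2.1 Problem Setup

Each of $k$ machines draws $m$ independent samples from $N(\theta^\star,I_p)$, where $\|\theta^\star\|\le p$. An adversary who knows $\theta^\star$ and the samples replaces at most $\lambda km$ of them by *outliers*. This happens before the protocol tosses any coins.

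The machines and a server then write on a common blackboard, whose contents determine who speaks next. All parties may use private coins. The server writes for free and announces the estimate $\widehat\theta$. The machines write at most $kB$ bits in total in every execution. The number of rounds is unrestricted.

The adversary may also *seize* up to $\gamma k$ machines and write their messages. We consider two such adversaries.

- An *online* adversary knows $\theta^\star$ and the blackboard. It sees each bit before it is posted and may then seize the sender. It sees no private coins.
- An *omniscient* adversary also knows all data and all coins, as in the Byzantine model of [6].

**Definition 1 (Minimax Error).** $R_{\rm on}$ is the infimum of all $\Delta$ for which some protocol achieves $\|\widehat\theta-\theta^\star\|\le\Delta$ with probability at least $2/3$, for every $\theta^\star$, every choice of outliers and every online adversary. $R_{\rm om}\ge R_{\rm on}$ is defined likewise for omniscient adversaries.

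Throughout, $p$ is sufficiently large, $0<\gamma\le1/3$, and $1/m\le\lambda\le\lambda_0$ for a small absolute constant $\lambda_0$. We put $\ell=\log(pm)$. Tildes hide powers of $\log(pmk)$. We write $\mu$ for the standard Gaussian measure in any dimension and $D$ for relative entropy.

### 2.2 Transportation and Gaussian Channels

We use the following standard results.

**Lemma 1 (Transportation).**

(a) (Talagrand [17].) Any law $\nu$ has a coupling $X\sim\nu$, $G\sim\mu$ with $\mathbb E\|X-G\|^2\le2D(\nu\|\mu)$.

(b) (Marton [18].) Any law $\nu$ on $k$ coordinates can be coupled with a product law $\pi$ so that, in expectation, at most $\sqrt{kD(\nu\|\pi)/2}$ coordinates differ.

**Lemma 2 (Gaussian Channel [14, 19]).** Let $U$ be a random vector with all moments finite. Let $Z(t)=tU+\Gamma(t)$, where $\Gamma$ is a Brownian motion independent of $(U,\mathcal F_0)$. Let $\mathcal F_t$ be generated by $\mathcal F_0$ and $Z[0,t]$, and let $M(t)$, $V(t)$ be the conditional mean and covariance of $U$ given $\mathcal F_t$. Then the innovation $Z(t)-\int_0^tM$ is an $(\mathcal F_t)$-Brownian motion, and
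$$\mathbb E\|M(t')-M(t)\|^2=\int_t^{t'}\mathbb E\|V\|_F^2,\qquad I(U;Z[0,t]\mid\mathcal F_0)\le\frac t2\,\mathbb E\|U\|^2 .$$

We also use the variational inequality $\log\mathbb E_\pi e^f\ge\mathbb E_\nu f-D(\nu\|\pi)$. In particular, if $\pi$ is sub-Gaussian with variance proxy $\omega$, the means of $\nu$ and $\pi$ differ by at most $\sqrt{2\omega D(\nu\|\pi)}$.

## 3 The Cost of Double Robustness

### 3.1 The Hard Instance

Both lower bounds use one construction. The outliers make the data of each machine look like noise. The failed machines then make the whole transcript look as though it came from noise.

Fix $s>0$ and put $n=m-1$, $\rho^2=sn/p$ and $\sigma^2=1-\rho^2$. We always have $\rho^2\le1/2$. Let $m_1=\lfloor\lambda m\rfloor$ and
$$\delta^2=\frac{s\,n\,m_1}{m(m-m_1)}\in[\lambda s/2,\ s].$$
Draw $z\sim N(0,I_p)$ and set $\theta^\star=\delta z/\sqrt p$. Then $\|\theta^\star\|\le p$ with probability $1-o(1)$.

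Independently for each machine, choose a uniform set $O$ of $m_1$ rows and let
$$\alpha=\delta\big(\mathbf 1-\tfrac m{m_1}\mathbf 1_O\big)\in\mathbf 1^\perp\subset\mathbb R^m .$$
Given $z$ and $O$, the machine's $m\times p$ data matrix has independent columns, and column $c$ has law
$$N\Big(\frac{z_c\,\alpha}{\sqrt p},\ \ I-\frac{\alpha\alpha^\top}p+\frac{\delta^2\mathbf 1\mathbf 1^\top}p\Big).$$
Since $\alpha_j=\delta$ outside $O$, the rows outside $O$ are exactly independent $N(\theta^\star,I_p)$ samples. The adversary realizes the instance by redrawing the rows in $O$ from their conditional law.

The component of the data along $\mathbf 1$ is independent of everything else, so we treat it as a private coin. Let $X\in\mathbb R^{n\times p}$ and $a\in\mathbb R^n$ be the coordinates of the data and of $\alpha$ in an orthonormal basis of $\mathbf 1^\perp$. Let $P_z$ be the law of $X$ given $z$, and put $y=X^\top a/\sqrt p$.

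**Lemma 3 (Properties of the Instance).**

(a) $\mathbb Ea=0$, $\mathbb Eaa^\top=sI$ and $\|a\|^2=sn$. Also, $a$ is sub-Gaussian with variance proxy $2s/\lambda$.

(b) Marginally $X\sim\mu$, independently of $a$. Given $(a,X)$, we have $z\sim N(y,\sigma^2I)$. Hence $dP_z/d\mu=\mathbb E_ae^{r(z,y)}$, where
$$r(z,y)=\frac{\langle z,y\rangle-\|y\|^2/2}{\sigma^2}-\frac{\rho^2\|z\|^2}{2\sigma^2}-p\log\sigma .$$

(c) $\mathrm{TV}(P_z,P_{z'})\le\rho\|z-z'\|/\sqrt2$.

*Proof.* The moments in (a) follow from exchangeability and the definition of $\delta$. The coordinates of $\mathbf 1_O$ are negatively associated. Splitting $b$ into positive and negative parts, Cauchy–Schwarz and Hoeffding's lemma give $\mathbb E\exp\langle b,\mathbf 1_O-\mathbb E\mathbf 1_O\rangle\le e^{\|b\|^2/4}$. The variance proxy is therefore at most $(\delta m/m_1)^2/2\le2s/\lambda$.

Given $a$, column $c$ of $X$ and $z_c$ are jointly Gaussian, with covariances $I$ and $1$ and cross-covariance $a/\sqrt p$. This proves (b).

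Given $a$, the laws of $X$ under $z$ and $z'$ have relative entropy $\rho^2\|z-z'\|^2/(2\sigma^2)$. Pinsker's inequality gives (c). ∎

We call the execution with independent inputs $X_i\sim\mu$ and no failures the *null run*.

### 3.2 Main Results: Limits of Distributed Robust Learning

**Theorem 1 (Any Number of Machines).** There is an absolute constant $c>0$ such that, for all $k$ and $B$,
$$R_{\rm on}\ge c\,\gamma\sqrt{\frac{\lambda p}{m+B}} .$$

**Theorem 2 (Matching Protocol).** There is an absolute constant $C$ such that, if $k\ge Cp\ell$ and $B\ge Cp\ell^4$, then a one-round protocol achieves
$$R_{\rm om}\le C\ell^3\Big(\lambda+\frac1{\sqrt m}+\sqrt{\frac{\lambda p}{m+B}}\Big).$$

The lower bounds $\Omega(\lambda)$ [20] and $\Omega(\gamma/\sqrt m)$ [7] hold even with unlimited communication. For constant $\gamma$, Theorems 1 and 2 therefore give the rate stated in the abstract, for both adversaries.

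When $B\ge p$, Theorem 1 gives at most a constant. With fewer machines the error can be much larger.

**Theorem 3 (Constant Contamination).** There is an absolute constant $A$ with the following property. Fix $\lambda$ and $\gamma$. If $p\ge m^A$, $km\ge p$ and $B\ge p$, then
$$R_{\rm om}\ge c(\lambda,\gamma)\Big[\,m\Big(\frac pB\Big)^4\Big(\frac p{km}\Big)^8\Big]^{1/26}.$$

**Remark 1 (Each Fault Alone Is Cheap).**

*Outliers only.* Given $km\ge Cp/\lambda^2$ contaminated samples, the filter of Diakonikolas, Kane, Pensia and Pittas has error $O(\lambda\sqrt{\log(1/\lambda)})$. It uses polylogarithmically many passes and $\widetilde O(p)$ bits of memory [21, Theorem 3.2, Section 1.2, Remark 1.7]. Handing its memory from machine to machine gives $B=\widetilde O(p)$.

*Failures only.* Let each machine send its mean. With high probability, the matrix of centered means has operator norm $O(\sqrt{(k+p)/m})$. So in every direction at most $k/10$ of them deviate by more than $\Delta=O(m^{-1/2}+\sqrt{p/(km)})$. Any point within $\Delta$ of all the directional medians then has error at most $2\Delta$.

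Applied to the raw samples, the last argument also shows that unlimited communication gives error $O(1)$ under both faults when $km\ge p$.

**Table 1.** Bits per machine for a target error, with constant $\gamma$.

| Setting | Target | Outliers only | Failures only | Both |
|---|---|---|---|---|
| $\lambda=m^{-1/2}$, $p^{\Omega(1)}\le m\le p$, $k=Cp\ell$ | $\widetilde O(m^{-1/2})$ | $\widetilde O(p)$ | $\widetilde O(p)$ | $\widetilde\Theta(p\sqrt m)$ |
| $\lambda$ constant, $m\approx p^{1/A}$, $km=Cp/\lambda^2$ | $O(1)$ | $\widetilde O(p)$ | $\widetilde O(p)$ | $\Omega(pm^{1/4})$, omniscient |

## 4 Example I: An Online Attack on Any Number of Machines

For a law $\nu$ of $X$, let $F_\nu(z)=\mathbb E_\nu[dP_z/d\mu]$. Before proving Theorem 1, we bound this likelihood ratio.

**Lemma 4.** $\ \mathbb E_{z\sim\mu}[-\log F_\nu(z)]\le(2s/p)\,D(\nu\|\mu)$.

*Proof.* Couple $X\sim\nu$ and $G\sim\mu$ by Lemma 1(a), independently of $a$ and of $\xi\sim N(0,I_p)$. Then $X^\top a/\sqrt p+\sigma\xi$ has law $F_\nu\mu$, while $G^\top a/\sqrt p+\sigma\xi$ has law $\mu$. By joint convexity,
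$$D(\mu\|F_\nu\mu)\le\frac{\mathbb E\|(X-G)^\top a\|^2}{2\sigma^2p}=\frac{s\,\mathbb E\|X-G\|_F^2}{2\sigma^2p}\le\frac{2s}pD(\nu\|\mu).\qquad∎$$

*Proof of Theorem 1.* Take $s=\min\{\gamma^2p/(10^4B),\ p/(2m)\}$.

The probability of a partial transcript $\tau$ factors as $g_0(\tau)\prod_ig_i(\tau,X_i)$. In the null run, the inputs are therefore independent given $\tau$, with laws $\nu_i\propto g_i\mu$. Put $F_i=F_{\nu_i}(z)$. Let $F_i^*\ge1$ be its maximum over all prefixes of $\tau$, and let $h_i=F_i/F_i^*$.

Suppose machine $i$ speaks next. Let $\pi(b)$ be the probability that it sends $b$ in the null run. A superscript $b$ denotes a value after $b$ is appended. Given $z$, an honest machine sends $b$ with probability $\pi(b)F_i^b/F_i$. For the moment, let the adversary ignore its budget and act as follows.

> **Algorithm 1 (Online Attack).**
> 1. If machine $i$ is unseized and offers $b$, let the bit pass with probability $F_i^*/F_i^{*b}$. Otherwise seize the machine.
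> 2. If machine $i$ has been seized, now or earlier, post $b$ with probability proportional to $\pi(b)(1-h_i^b)$.

We claim that, given $z$ and the current transcript:

- the machines are independent;
- machine $i$ is unseized with probability $h_i$;
- if it is unseized, its data and coins have their honest conditional law.

Independence and the last property persist because all the adversary's probabilities depend only on $z$ and the transcript. For the second property, the probability of remaining unseized and posting $b$ is
$$h_i\cdot\pi(b)\frac{F_i^b}{F_i}\cdot\frac{F_i^*}{F_i^{*b}}=\pi(b)h_i^b .$$
Step 2 supplies the remaining mass $\pi(b)(1-h_i^b)$. This proves the claim by induction, and shows that the posted bit has law $\pi$. Hence the transcript has the null law and is independent of $z$.

It remains to count seizures. Let $K_i=\mathbb E[-\log F_i]$ at the end of the protocol. The server's messages add no information about the inputs, so in the null run
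$$\sum_i\mathbb ED(\nu_i\|\mu)=I(X_1,\dots,X_k;\tau)\le kB .$$
By Lemma 4, $\frac1k\sum_iK_i\le2sB/p\le2\gamma^2/10^4$.

In the null run, $F_i$ is a martingale starting at $1$. Thus $F_i-1-\log F_i$ is a nonnegative submartingale with final mean $K_i$. Since $e^x-1-x\ge x^2/2$ for $x\ge0$, Doob's inequality gives $\Pr(\log F_i^*\ge x)\le2K_i/x^2$. Integrating, $\mathbb E\log F_i^*\le2\sqrt{2K_i}$. Therefore
$$\Pr(i\text{ is seized})=\mathbb E(1-h_i)\le\mathbb E\log(F_i^*/F_i)\le2\sqrt{2K_i}+K_i .$$
By concavity, the expected number of seizures is at most $\gamma k/20$. An adversary who stops seizing at $\gamma k$ thus agrees with Algorithm 1 with probability at least $0.95$.

An estimate independent of $z$ is within $\delta/2$ of $\theta^\star$ with probability $o(1)$. Since $\delta^2\ge\lambda s/2$, the theorem follows. ∎

## 5 Example II: An Omniscient Attack on Superlinear Protocols

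The previous attack needs $sB/p$ to be small. This cannot be avoided if the transcript is to be independent of $z$. For large $s$, a single raw row already looks abnormal to anyone who knows $z$, and every machine may send one.

We therefore construct the joint law in the opposite order. We first generate a null transcript. We then shift $z$ toward the part of each machine's signal that its messages make detectable. The rest of the signal is nearly indistinguishable from noise, and the shifts from different machines barely interfere.

In this section $O^*(\cdot)$ hides a factor $m^{O(1)}$ with an absolute exponent, and $\lesssim$ hides constants that depend on $\lambda$. Let $\mathbb P$ be the law of $(z,X_1,\dots,X_k)$ in the hard instance.

**Lemma 5 (A Null Transcript at Low Entropy Cost).** Let $km\ge p$, $B\ge p$, $p\ge2m^2$ and $s,T\ge1$. Put $K=sB/p$ and $L=skm/p$, and suppose $K,L,T\le m$. For every deterministic protocol there is a law $\mathbb J$ of $(z,X_1,\dots,X_k)$ such that:

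(a) given the transcript, $z$ is a mixture of Gaussians with covariance $\succeq I$;

(b) $\displaystyle D(\mathbb J\|\mathbb P)\lesssim k\Big(\frac{KL^2}T+\frac{sT^2K^2L}m\Big)+O^*(p^{4/5})$.

*Proof.* Note that $k\le p$ and $\rho^2=O^*(1/p)$. Put $\Lambda=22L$ and $h=\Lambda\rho^2$. We work in the null run, with transcript $\tau$ and with vectors $a_i$ independent of the inputs. Let $y_i=X_i^\top a_i/\sqrt p$.

**Step 1: observing the inputs.** Let $Z_i(t)=tX_i+\Gamma_i(t)$, with independent Brownian motions $\Gamma_i$. Let $\mathcal F_t$ be generated by $\tau$ and all $Z_i[0,t]$. The $X_i$ are independent given $\mathcal F_t$. Denote their conditional means by $M_i(t)$, and the conditional covariances of their vectorizations by $V_i(t)$.

Lemma 2 gives $\int_0^\infty\sum_i\mathbb E\|V_i\|_F^2\le knp$. By averaging, some $t\in[0,1/m]$ satisfies
$$\sum_i\mathbb E\|V_i(t)\|_F^2=O^*(p^2),\qquad\sum_i\mathbb E\|M_i(t+h)-M_i(t)\|_F^2=O^*(p).\tag{1}$$
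Fix this $t$ and write $\mathcal F$, $M_i$, $V_i$ for the values at time $t$.

Given only the $Z_i$, the inputs are Gaussian with means $Z_i(t)/(1+t)$ and covariance $\preceq I$. Conditioning on a transcript of conditional probability $\pi$ moves their joint mean by at most $\sqrt{2\log(1/\pi)}$. There are at most $2^{kB}$ transcripts, so $\Pr(\pi\le2^{-kB}e^{-x})\le e^{-x}$. Since $tknp\le kB$, it follows that
$$\mathbb E\Big(\sum_i\|M_i\|_F^2\Big)^2\lesssim(kB)^2.\tag{2}$$

**Step 2: the detectable part of each signal.** Put $q_i=M_i^\top a_i/\sqrt p$, and observe $\Omega_i(u)=uq_i+\Gamma_i'(u)$ with new Brownian motions. Define
$$\beta_i(u)=\mathbb E\big[a_i\mid\mathcal F,\Omega_i[0,u]\big],\qquad v_i(u)=M_i^\top\beta_i(u)/\sqrt p .$$
The $v_i$ are martingales, and $\sum_i\mathbb E\|q_i\|^2\lesssim kK$ by (2). By averaging, some $u\in[0,T]$ satisfies
$$\sum_i\mathbb E\|v_i(u+\Lambda)-v_i(u)\|^2\lesssim kK\Lambda/T.\tag{3}$$
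Fix this $u$ and drop it from the notation. Let $\mathcal G_i$ be generated by $\mathcal F$ and $\Omega_i[0,u]$, and write $\mathbb E_{\mathcal F}$ for expectation given $\mathcal F$.

Given $\mathcal F$, the variables $X_1,\dots,X_k,\beta_1,\dots,\beta_k$ are independent. Also $\mathbb E_{\mathcal F}\beta_i=0$, $\|\beta_i\|^2\le sn$ and $\mathbb E[y_i\mid\mathcal G_i]=v_i$. Lemma 3(a) and the information bound in Lemma 2 give
$$\mathbb E_{\mathcal F}\|\beta_i\|^2\le\frac{2s}\lambda\,T\,\frac{s\|M_i\|_F^2}p .$$
By conditional independence and (2),
$$\mathbb E\Big(\sum_i\|\beta_i\|^2\Big)^2\lesssim(sTkK)^2+O^*(p).\tag{4}$$

We next show that $w_i=y_i-v_i$ is almost invisible in Gaussian noise. We construct standard Gaussian vectors $\zeta_i$ and $\zeta_i'$, with $\zeta_i$ independent of $(a_i,X_i,\mathcal G_i)$ and $\zeta_i'$ independent of $\mathcal G_i$, such that
$$\zeta_i'=\zeta_i+\sqrt\Lambda\,(w_i-e_i),\qquad\sum_i\mathbb E\|e_i\|^2\lesssim kK\Lambda/T+O^*(1).\tag{5}$$
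Let $W_i$ be the innovation of $Z_i$, let $\hat a_i=a_i/\|a_i\|$, and put
$$\zeta_i=\frac{(\Gamma_i(t+h)-\Gamma_i(t))^\top\hat a_i}{\sqrt h},\qquad\widetilde W_i(x)=\frac{(W_i(t+\rho^2x)-W_i(t))^\top\hat a_i}\rho .$$
Then $\widetilde W_i$ is a Brownian motion independent of $(a_i,\mathcal G_i)$. Expanding $(Z_i(t+h)-Z_i(t))^\top\hat a_i/\rho$ in two ways gives
$$\Lambda y_i+\sqrt\Lambda\,\zeta_i=\Lambda q_i+\widetilde W_i(\Lambda)+\Lambda e_i',$$
where $e_i'$ is the average of $(M_i(t')-M_i)^\top a_i/\sqrt p$ over $t'\in[t,t+h]$.

Now continue $\Omega_i$ beyond time $u$ with $\widetilde W_i$ as its noise. This does not change its joint law with $(a_i,\mathcal F)$. Its innovation on $[u,u+\Lambda]$ defines $\zeta_i'$ through
$$\Lambda q_i+\widetilde W_i(\Lambda)=\sqrt\Lambda\,\zeta_i'+\Lambda v_i+\Lambda e_i'',$$
where $e_i''$ is the average of $v_i(u')-v_i$ over that interval. With $e_i=e_i'+e_i''$, (5) follows from (1), (3) and Jensen's inequality.

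**Step 3: the law $\mathbb J$.** Define the $p\times p$ matrices
$$Q_i=\mathbb E_{\mathcal F}v_iv_i^\top,\qquad H_i=\tfrac1p\mathbb E_{\mathcal F}X_i^\top\beta_i\beta_i^\top X_i,\qquad S_i=\mathbb E_{\mathcal F}y_iy_i^\top=\tfrac sp\mathbb E_{\mathcal F}X_i^\top X_i .$$
Then
$$N_i:=H_i-Q_i=\tfrac1p\mathbb E_{\mathcal F}(X_i-M_i)^\top\beta_i\beta_i^\top(X_i-M_i)\succeq0 .$$
Put $H=\sum_iH_i$ and $N=\sum_iN_i$. Since $\mathbb E_{\mathcal F}\beta_i\beta_i^\top\preceq sI$, we have $H\preceq\sum_iS_i$. The stacked input matrix has operator norm at most $\sqrt{kn}+\sqrt p+x$ except with probability $e^{-x^2/2}$. Hence the $\mathcal F$-measurable event $\mathcal E=\{\|H\|_{\rm op}\le10L\}$ has probability $1-e^{-\Omega(p)}$.

Under $\mathbb J$, first draw $\mathcal F$ and the $\Omega_i[0,u]$ from their null law. On $\mathcal E$, set
$$z=\xi+\sum_iv_i,\qquad\xi\sim N(0,I+N).$$
Then draw each $(a_i,X_i)$ independently from its null law given $\mathcal G_i$, reweighted by $e^{r(z,y_i)}$. Off $\mathcal E$, take $z\sim\mu$ and do not reweight. In both cases the inputs produce the transcript $\tau$, so (a) holds.

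By Lemma 3(b), $\mathbb P$ is a marginal of the law with density $\exp\sum_ir(z,y_i)$ relative to the null run with an independent $z\sim\mu$. Therefore $D(\mathbb J\|\mathbb P)$ is at most the expectation of a conditional cost, which on $\mathcal E$ equals
$$\mathrm{cost}=\mathbb E_{\mathcal F}\Big[D\big(N(\textstyle\sum_iv_i,\,I+N)\,\|\,\mu\big)-\sum_i\log\mathbb E[e^{r(z,y_i)}\mid\mathcal G_i]\Big].\tag{6}$$
The inner expectations hold $z$ fixed. The first term contributes at most $\frac12\sum_i\operatorname{tr}Q_i+\frac14\|N\|_F^2$.

The cost off $\mathcal E$, and the trace terms in our bound below, have second moments polynomial in $p$. So the complement of $\mathcal E$ changes their expectations by $o(1)$.

**Step 4: the contribution of one machine.** We claim that on $\mathcal E$,
$$\mathbb E_{\mathcal F}\log\mathbb E[e^{r(z,y_i)}\mid\mathcal G_i]\ \ge\ \tfrac12\operatorname{tr}Q_i+\tfrac12\operatorname{tr}\big[(H-Q_i)(S_i-Q_i)\big]-\tfrac{\rho^2}2\operatorname{tr}H-\tfrac\Lambda2\mathbb E_{\mathcal F}\|e_i\|^2-\eta_i,\tag{7}$$
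where $\eta_i\ge0$ and $\mathbb E\eta_i=O^*(p^{-1/5})$.

Since $\mathbb E_{\mathcal F}\|z\|^2=p+\operatorname{tr}H$, the last two terms of $r$ contribute $-\frac{\rho^2}2\operatorname{tr}H+O^*(1/p)$. For the first term, write $z=v_i+x$ with $x=\xi+\sum_{j\ne i}v_j$. Given $\mathcal G_i$, the vector $x$ is centered with covariance $\Sigma=I+H-Q_i\preceq\frac\Lambda2I$.

*Replacing $x$ by a Gaussian.* For $j\ne i$, the vector $v_j$ enters the exponent as $\langle\beta_j,g_j\rangle$, where $g_j=M_jX_i^\top a_i/(\sigma^2p)$. Since $M_jX_i^\top=\mathbb E[X_jX_i^\top\mid\mathcal F,X_i]$, the $L^{20}$ norm of $g_j$ is $O^*(p^{-1/2})$. Put $\bar g_j=g_j\mathbf 1\{\|g_j\|\le p^{-2/5}\}$. Then the $L^2$ norm of $g_j-\bar g_j$ is $O^*(p^{-7/5})$.

The exponent is bounded below by
$$f=\frac{\langle v_i+\xi,y_i\rangle-\|y_i\|^2/2}{\sigma^2}+\sum_{j\ne i}\Big(\langle\beta_j,\bar g_j\rangle-\sqrt{sn}\,\|g_j-\bar g_j\|\Big).$$
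The third derivatives of $\log\mathbb E[e^f\mid\mathcal G_i]$ in $\beta_j$ are third cumulants of $\bar g_j$, so they are $O(p^{-6/5})$. Replace the $\beta_j$, one at a time, by Gaussians with the same conditional mean and covariance. By Taylor's theorem, this changes the expectation by $O^*(kp^{-6/5})=O^*(p^{-1/5})$.

After the replacement, $x\sim N(0,\Sigma)$. By Cauchy–Schwarz, under any coupling with $(a_i,X_i)$, the function $f$ differs from the untruncated exponent by $O^*(p^{-2/5})$ in $L^1$. Removing the factor $\sigma^{-2}$ costs a further $O^*(p^{-1/2})$. What remains is
$$\langle v_i+x,y_i\rangle-\tfrac12\|y_i\|^2=\tfrac12\|v_i\|^2+\langle x,v_i\rangle+\langle x,w_i\rangle-\tfrac12\|w_i\|^2.\tag{8}$$

*Choosing the coupling.* With a fresh $\xi'\sim N(0,I)$, let
$$x=\Sigma\zeta_i'/\sqrt\Lambda+(\Sigma-\Sigma^2/\Lambda)^{1/2}\xi' .$$
Draw $\xi$ and the Gaussian $\beta_j$ from their conditional law given $x$ and $\mathcal F$. Given $\mathcal G_i$, we have $x\sim N(0,\Sigma)$, as required. By (5),
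$$x=\Sigma w_i-\Sigma e_i+\Sigma\zeta_i/\sqrt\Lambda+(\Sigma-\Sigma^2/\Lambda)^{1/2}\xi' .$$
Without the term $\Sigma e_i$, its law given $(a_i,X_i,\mathcal G_i)$ would be $N(\Sigma w_i,\Sigma)$. By joint convexity and $\Sigma\preceq\frac\Lambda2I$, its expected relative entropy from that Gaussian is at most $\frac\Lambda2\mathbb E_{\mathcal F}\|e_i\|^2$. Thus, at the given value of $\mathcal F$,
$$I(x;a_i,X_i\mid\mathcal G_i)\le\mathbb E_{\mathcal F}\Big[\langle x,w_i\rangle-\tfrac12w_i^\top\Sigma w_i+\tfrac\Lambda2\|e_i\|^2\Big].\tag{9}$$
The variational inequality gives
$$\mathbb E_{\mathcal F}\log\mathbb E[e^f\mid\mathcal G_i]\ge\mathbb E_{\mathcal F}f-I(x;a_i,X_i\mid\mathcal G_i).$$
Subtract (9) from the expectation of (8). Since $\mathbb E_{\mathcal F}\langle x,v_i\rangle=0$ and $\mathbb E_{\mathcal F}w_iw_i^\top=S_i-Q_i$, we obtain (7).

**Step 5: interference between machines.** Insert (7) into (6). We use $H-Q_i\succeq\sum_{j\ne i}H_j$ and $S_i\succeq Q_i$, together with $0\preceq Q_i,N_i\preceq H_i$. This gives
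$$\mathrm{cost}\le\sum_j\|N_j\|_F^2+\sum_{i\ne j}\operatorname{tr}(H_iH_j)-\tfrac12\sum_{i\ne j}\operatorname{tr}\big[H_j(S_i-\rho^2I)\big]+\tfrac{\rho^2}2\operatorname{tr}H+\sum_i\Big(\tfrac\Lambda2\mathbb E_{\mathcal F}\|e_i\|^2+\eta_i\Big).$$
By (5), the last two terms have expectation $\lesssim kKL^2/T+O^*(p^{4/5})$. We bound the first three sums in turn.

*First sum.* We have $\|N_j\|_F\le sn\|V_j\|_F/p$. By (1), the sum has expectation $O^*(1)$.

*Second sum.* By conditional independence, $\operatorname{tr}(H_iH_j)=p^{-2}\,\mathbb E_{\mathcal F}(\beta_i^\top X_iX_j^\top\beta_j)^2$ for $i\ne j$. Write $X_{ib}$ for row $b$ of $X_i$. For row indices $b,b',c,c'$, define a $k\times k$ matrix $\Xi$ with zero diagonal and off-diagonal entries
$$\Xi_{ij}=\langle X_{ib},X_{jc}\rangle\langle X_{ib'},X_{jc'}\rangle/p-\mathbf 1\{b=b',\,c=c'\}.$$
Expanding the square gives, for all $\beta_i$ of norm at most $\sqrt{sn}$,
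$$\frac1{p^2}\sum_{i\ne j}(\beta_i^\top X_iX_j^\top\beta_j)^2\le\frac1p\Big(\sum_i\|\beta_i\|^2\Big)^2+\frac{k(sn)^2}p\sum_{b,b',c,c'}\|\Xi\|_{\rm op}.$$

Now $\|\Xi\|_{\rm op}^4\le\sum_{i,i'}(\sum_j\Xi_{ij}\Xi_{i'j})^2$, and the entries of $\Xi$ have bounded moments. The terms with $i=i'$ contribute $O(k^3)$ in expectation. For $i\ne i'$, the summands over $j$ are independent given $X_i$ and $X_{i'}$. By Wick's formula, their conditional mean is a polynomial of degree at most two in the normalized Gram matrix of the rows involved. It vanishes when that matrix is the identity, because the two factors are then independent and centered. Its second moment is therefore $O(1/p)$. Hence
$$\mathbb E\|\Xi\|_{\rm op}^4=O(k^3+k^4/p)=O(p^3).$$
By (4) and $k/p=L/(sm)$, the second sum has expectation $\lesssim k\,sT^2K^2L/m+O^*(p^{3/4})$.

*Third sum.* Let $G_j=\sum_{i\ne j}(X_i^\top X_i-nI)$. The sum equals
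$$\frac s{p^2}\sum_j\mathbb E_{\mathcal F}\,\beta_j^\top X_jG_jX_j^\top\beta_j .$$
Unconditionally, $G_j$ is independent of $X_j$. So each entry of $X_jG_jX_j^\top$ has second moment at most $2\mathbb E\|G_j\|_F^2+\mathbb E(\operatorname{tr}G_j)^2=O^*(p^3)$. The sum therefore has expected absolute value $O^*(\sqrt p)$.

Adding these bounds proves (b). ∎

*Proof of Theorem 3.* Set
$$s=c_1\big[m(p/B)^4(p/km)^8\big]^{1/13},$$
so that $sK^4L^8=c_1^{13}m$. If $s<1$, the theorem follows from the classical bound $\Omega(\lambda)$. Otherwise take $T=C_1KL^3$. For small $c_1$, the hypotheses of Lemma 5 hold.

Fix all coins, including the components of the data along $\mathbf 1$. They are independent of $(z,X_1,\dots,X_k)$. Apply Lemma 5 and put $\kappa=D(\mathbb J\|\mathbb P)$. Since $k\ge p/m$,
$$L\kappa/k\lesssim1/C_1+C_1^2c_1^{13}+O^*(p^{-1/5}).$$
Choose $A$ so that the last term is $O(1/m)$, and note that $1/m\le c_1^{13}$. Choosing $C_1$ large and then $c_1$ small gives $L\kappa\le(\gamma/100)^2k$.

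Draw $(z,X)\sim\mathbb J$, where $X$ now denotes all $k$ inputs. By the chain rule, $D(\mathrm{law}(z)\|\mu)$ and $\mathbb ED(\mathrm{law}(X\mid z)\|P_z^{\otimes k})$ are both at most $\kappa$. We compose three couplings.

1. By Lemma 1(b), couple $X$ with $X''\sim P_z^{\otimes k}$, changing at most $\sqrt{k\kappa/2}$ machines in expectation.
2. By Lemma 1(a), draw $z'\sim\mu$ from $z$ alone, with $\mathbb E\|z-z'\|^2\le2\kappa$.
3. By Lemma 3(c), couple $X''$ with $X'\sim P_{z'}^{\otimes k}$, changing at most $k\rho\sqrt\kappa\le\sqrt{kL\kappa}$ machines in expectation.

The pair $(z',X')$ has law $\mathbb P$ for every value of the coins. We take it to be the real instance, so neither $\theta^\star$ nor the outliers depend on the coins.

The adversary samples $X$ given $(z',X')$ and the coins. It seizes the machines with $X_i\ne X_i'$ and runs the protocol on $X_i$ in their place. Their expected number is at most $\gamma k/50$, so the budget suffices with probability at least $0.98$.

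By Lemma 5(a), the resulting estimate satisfies $\|z-\sqrt p\,\widehat\theta/\delta\|\ge\frac34\sqrt p$ with probability $1-o(1)$. Since $\kappa\le p/10^4$, we also have $\|z-z'\|\le\frac14\sqrt p$ with probability at least $0.99$. The error is then at least $\delta/2\ge\sqrt{\lambda s/8}$. ∎

## 6 A Matching Protocol

The protocol has the two stages of DRL: each machine sends a summary, and the server aggregates robustly. When $m\ge B$, the summary is a local robust estimate. When $m<B$, it consists of averages over nested random subsets.

*Proof of Theorem 2.* Machines replace any vector longer than $(pm)^2$ by zero, and round the vectors they send to Euclidean accuracy $1/m$. Each vector then costs $O(p\ell)$ bits. The rounding is absorbed in the $O(m^{-1/2})$ terms below.

**Aggregation.** Take a $(1/m)$-net of the parameter ball, of size $e^{O(p\ell)}$, and let $c_0$ be a net point nearest to $\theta^\star$. For each pair of net points, let $w$ be a unit vector along their difference. A message determines a score $\Psi(c)$ for both points, and it votes for the one with smaller $|\Psi|$. The server outputs a point that wins a strict majority against all net points at distance at least $\Delta$. It suffices to show that $c_0$ has this property, since any other such point is then within $\Delta$ of $c_0$.

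Fix $c$ with $\|c-c_0\|\ge\Delta$, and let $w=(c_0-c)/\|c_0-c\|$. Call a machine *light* if it has at most $20\lambda m$ outliers. At least $0.95k$ machines are light.

Call a set of $m$ points *resilient* [22] if, after subtracting its mean, every subset of at most $40\lambda m$ points has a sum of norm at most $m\Delta_1$, where
$$\Delta_1=C\big(\sqrt{\lambda p/m}+\lambda\sqrt\ell\big).$$
Call a machine *regular* if its clean samples are resilient and shorter than $(pm)^2$, and their projections $\langle w,x-\theta^\star\rangle$ are $O(\sqrt\ell)$ with average $O(m^{-1/2})$. By Gaussian concentration and a union bound over subsets, machines are regular independently with probability at least $0.99$.

We show below that, given all the data, each light regular machine votes for $c_0$ with probability at least $0.99$, independently of the others. Then at least $0.9k$ honest votes favor $c_0$, except with probability $e^{-\Omega(k)}$. Altering $k/3$ votes leaves a majority. Since $k\ge Cp\ell$, a union bound over $c$ completes the argument.

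**The case $m\ge B$.** The machine finds a resilient set that differs from its data in at most $20\lambda m$ points, and sends its mean $\bar x$. If there is none, it sends zero. Put $\Psi(c)=\langle w,\bar x-c\rangle$.

For a light regular machine, this set and the clean set differ in at most $40\lambda m$ points. Both means are within $2\Delta_1$ of the mean of their common part. Hence $|\Psi(c_0)|\le4\Delta_1+O(m^{-1/2})$, whereas $\Psi(c)=\Psi(c_0)+\|c-c_0\|$. So $\Delta=O(\Delta_1+m^{-1/2})$ suffices.

**The case $m<B$.** Let $J=\lfloor\log_2(1/\lambda)\rfloor$ and $R=\Theta(B/(p\ell^2))$.

> **Algorithm 2 (Nested Averages).** Repeat $R$ times: draw $2^J$ local samples with replacement, and for $j=0,\dots,J$ send the mean $\bar x_j$ of the first $2^j$ draws.

Here the samples are rounded before averaging, so the means can be sent exactly. The server also knows the mean $\bar x_j'=2\bar x_{j+1}-\bar x_j$ of the next $2^j$ draws.

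Let $\psi_j$ clip to $[-t_j,t_j]$, where $t_j=C\ell\,2^{-j/2}$. With $b_j=\langle w,\bar x_j-c\rangle$ and $b_j'=\langle w,\bar x_j'-c\rangle$, define
$$Y=\psi_J(b_J)+\sum_{j<J}\Big[\frac{\psi_j(b_j)+\psi_j(b_j')}2-\psi_{j+1}(b_{j+1})\Big].$$
Let $\Psi(c)$ be the average of the $R$ copies of $Y$. The expectations telescope, so $\mathbb EY$ is the average of $\psi_0(\langle w,x-c\rangle)$ over the local data.

Put $e=\langle w,\theta^\star-c\rangle$. On a light regular machine, the projections of the surviving inliers have mean $O(m^{-1/2}+\lambda\sqrt\ell)$. By Hoeffding's inequality, an average of $2^j$ of them lies in $[-t_{j+1}/2,\,t_{j+1}/2]$ except with probability $1/m\le\lambda$. There are two cases for the $j$th bracket.

- If $|e|\le t_{j+1}/2$, it vanishes unless that exception occurs or an outlier is drawn. This has probability $O(2^j\lambda)$, so its second moment is $O(\lambda t_0^2)$.
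- Otherwise its size is at most $2t_j=O(\min\{|e|,t_0\})$.

Also $|\psi_J|=O(t_0\sqrt\lambda)$. The standard deviation of $\Psi(c)$ is therefore
$$O\Big(\frac\ell{\sqrt R}\big(t_0\sqrt\lambda+\min\{|e|,t_0\}\big)\Big).$$
The same bound holds at $c_0$, where $|e|\le1/m$.

Put $\Delta_2=\lambda t_0+m^{-1/2}+\ell t_0\sqrt{\lambda/R}$. We have $|\mathbb E\Psi(c_0)|=O(\Delta_2)$. Since $\psi_0$ is monotone and the inlier projections are at most $t_0/2$ in size,
$$\mathbb E\Psi(c)\ge\tfrac14\min\{e,t_0\}-O(\Delta_2).$$
The ratios $\ell/\sqrt R$ and $\Delta_2/t_0$ are as small as we wish, because $B\ge Cp\ell^4$ and $\lambda\le\lambda_0$. As $e\ge\Delta-1/m$, Chebyshev's inequality gives a correct vote with probability $0.99$ once $\Delta$ is a large multiple of $\Delta_2$. Finally,
$$\Delta_2=O\big(\lambda\ell+m^{-1/2}+\ell^3\sqrt{\lambda p/B}\big).\qquad∎$$

## 7 Conclusions

Outliers and node failures can each be handled with about one vector per machine, but together they cost more. With many machines and a constant fraction of failures, the additional error is $\widetilde\Theta(\sqrt{\lambda p/(m+B)})$, whatever the number of rounds. This determines how far the accuracy of DRL can be improved for a Gaussian mean. With fewer machines, even constant error can require superlinear communication per machine.

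Several questions remain open. Both attacks choose the failed machines adaptively, and Theorem 3 also uses knowledge of the coins. We do not claim that its exponents, or the dependence on small $\gamma$ in Theorem 1, are optimal. The aggregation step in Theorem 2 takes exponential time.

## References

[1] J. Feng, H. Xu, S. Mannor. Distributed robust learning. arXiv:1409.5937, 2014.

[2] J. Duchi, M. Jordan, M. Wainwright, Y. Zhang. Optimality guarantees for distributed statistical estimation. arXiv:1405.0782, 2014.

[3] A. Garg, T. Ma, H. Nguyen. On communication cost of distributed statistical estimation and dimensionality. arXiv:1405.1665, 2014.

[4] J. Feng. On fundamental limits of robust learning. arXiv:1703.10444, 2017.

[5] P. Abdalla, J. Chen. Robust mean estimation under quantization. arXiv:2601.07074, 2026.

[6] Y. Chen, L. Su, J. Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. arXiv:1705.05491, 2017.

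[7] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. arXiv:1803.01498, 2018.

[8] B. Zhu et al. Byzantine-robust federated learning with optimal statistical rates and privacy guarantees. arXiv:2205.11765, 2022.

[9] M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. arXiv:1711.08113, 2017.

[10] M. Aliakbarpour et al. High-dimensional robust mean estimation with untrusted batches. Preprint, 2026.

[11] A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. IEEE S&P, 2021.

[12] J. Acharya, Z. Sun, H. Zhang. Robust testing and estimation under manipulation attacks. arXiv:2104.10740, 2021.

[13] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[14] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields, 2020.

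[15] M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.

[16] G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. Ann. Statist., 2019.

[17] M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.

[18] K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inform. Theory, 1986.

[19] R. Liptser, A. Shiryaev. *Statistics of Random Processes*, I and II. Springer, 2001.

[20] M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. Ann. Statist., 2018.

[21] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. arXiv:2204.12399, 2022.

[22] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
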